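# Optimal FROC ranking: a short proof from counting pairs

Claude

*Autonomous unpublished manuscript*

**Abstract** Rosset, Perlich, Świrszcz, Melville and Liu gave a rule for ranking suspicious locations in medical images so as to maximize the expected area under the FROC curve. Their setting has independent labels with known probabilities, and their proof treats the normalizing factor of the area as a constant. We prove their theorem in that setting with one chain of three inequalities, which also gives the optimal value. Two small examples mark the limits of the result: it fails if the area is divided by the random number of malignant patients, and the companion claim about expected partial area is false. For the curve of expected counts, the rule is optimal over every range of false alarms.

**Keywords** Medical data mining · Model evaluation · FROC · Optimal ranking

## 1 Introduction

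Task 1 of KDD Cup 2008 asked for a ranking of suspicious locations in mammograms, called *candidates*. It was scored with the free-response ROC (FROC) curve, which rewards the detection of malignant *patients* and charges for every benign *candidate*. The winning team (Rosset et al. 2009) defined an index $y$ for each candidate. Their main theorem says that, for independent labels with known probabilities, sorting by $y$ maximizes the expected area under this curve. After giving the definitions in Sect. 2, we take up two topics.

**A short proof** The original argument uses two lemmas, two corollaries and two propositions on exchanging a pair of candidates, and then examines an extremal ordering. We instead bound the expected area of every ordering by one explicit number, which sorting by $y$ attains. This needs no table of cases, induction or extremal ordering. The theorem is stated in Sect. 3 and proved from the definitions in the Appendix.

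**The scope of the theorem** The area is normalized by the number of malignant patients. Rosset et al. take the normalizing factor outside the expectation (their Corollary 2), and we too treat it as a constant. Section 4 shows that the theorem is false if the factor is instead taken to be random. It also refutes their second theorem, on partial area, and gives a true variant of it.

### 1.1 Relation to earlier work

The only earlier proof that we know is that of Rosset et al. The index $y$ is theirs, and so is the plan of ordering candidates within patients before comparing different patients.

Our other ingredients are classical. Writing an area as a count of pairs is standard for ROC curves (Hanley and McNeil 1982). Our last inequality is the familiar pairwise argument for the ratio rule of Smith (1956) in scheduling. The polygon in Sect. 4.3 is a form of the two-dimensional Gantt chart (Eastman et al. 1964; Goemans and Williamson 2000). Smith's rule alone does not give the theorem, because the value of a candidate depends on which candidates precede it. For general ordering problems with such diminishing returns, the usual guarantee for a greedy rule is a 4-approximation of the minimum cost (see Happach et al. 2020).

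Byrne (2016) showed that a random denominator can change the best ranking for the ordinary AUC, though not when the labels are independent. Our first example shows that for FROC it can do so even under independence.

## 2 The FROC curve and the index

There are $N$ candidates, each belonging to one patient. Candidate $C$ is malignant with probability $p(C)$ and benign with probability $q(C)=1-p(C)$, independently of all the others. An ordering $C_1,\dots,C_N$ is chosen before the labels are seen. For $0\le k\le N$ let

- $\mathrm{FPC}(k)$ count the benign candidates among $C_1,\dots,C_k$,
- $\mathrm{TPP}(k)$ count the patients who have a malignant candidate among $C_1,\dots,C_k$.

The unnormalized FROC curve is the staircase through the points $(\mathrm{FPC}(k),\mathrm{TPP}(k))$. The area under it is

$$U=\sum_{k=1}^N \mathrm{TPP}(k)\,\bigl(\mathrm{FPC}(k)-\mathrm{FPC}(k-1)\bigr).$$

The normalized area is $\mathrm{AUFROC}=U/Z$. In the competition, $Z$ is the number of malignant patients times the number of images, with four images per patient. Unless stated otherwise, $Z$ is treated as a positive constant, whose value is immaterial.

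Number the candidates of each patient once and for all so that their probabilities satisfy $p_1\ge p_2\ge\cdots$. The index of that patient's $k$th candidate $C$ is

$$y(C)=\frac{p_k}{1-p_k}\prod_{l<k}(1-p_l). \tag{1}$$

This formula requires all probabilities to be less than 1, which we assume. A remark in the Appendix covers probability 1. A *$y$-ordering* lists all candidates by nonincreasing $y$, with ties broken arbitrarily.

## 3 Maximizing the expected area

The last sentence of the following result is Theorem 1 of Rosset et al. (2009).

**Theorem 1** *For independent labels, every ordering satisfies*

$$\mathbb{E}U\le\sum_{\{C,D\}}q(C)\,q(D)\max\{y(C),y(D)\}, \tag{2}$$

*where the sum runs over unordered pairs of distinct candidates. Every $y$-ordering attains equality. Hence, for a constant normalizing factor, every $y$-ordering maximizes the expected* AUFROC *over all orderings.*

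The idea is that $U$ counts the pairs formed by a new detection and a later false alarm. Sorting each patient's candidates within the positions they already occupy moves expected detections earlier and expected false alarms later. After this step, a pair in which $C$ precedes $D$ contributes exactly $q(C)q(D)y(C)$, so the larger index should come first.

Sorting all at once also avoids a difficulty with exchanges of nonadjacent candidates. Lemma 2 of Rosset et al. asserts that the area is unchanged when a benign candidate is exchanged with a malignant candidate of an already detected patient. This can fail. Take four candidates belonging to patients $A,A,B,A$, with only the second benign. Exchanging the second and fourth raises $U$ from 1 to 2.

## 4 Other performance measures

### 4.1 Random normalization

Suppose that $U$ is divided by the realized number $M=\mathrm{TPP}(N)$ of malignant patients before the expectation is taken. When $M=0$, assign the ratio any fixed value. A $y$-ordering need not be optimal for this measure.

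**Example 1** One patient has candidates $A_1,A_2$, each with probability $1/2$. Another has a single candidate $B$ with probability $5/9$. The only $y$-ordering is $(B,A_1,A_2)$, with indices $5/4,\,1,\,1/2$. Passing to $(A_1,B,A_2)$ changes $U$ in just two cases.

- $A_1$ is malignant and $B$ is benign, which has probability $2/9$. Then $U$ rises by 1, and $M=1$.
- $B$ is malignant and $A_1$ is benign, which has probability $5/18$. Then $U$ falls by 1, and $M$ is equally likely to be 1 or 2.

Thus $\mathbb{E}(U/M)$ rises by $\frac29-\frac5{18}\cdot\frac34=\frac1{72}$.

### 4.2 Partial area

The competition score, fFROC, is the area between 0.2 and 0.3 false alarms per image. Theorem 2 of Rosset et al., whose detailed proof is left to the reader, asserts that $y$-orderings also maximize its expectation. This is false under both constant and random normalization.

**Example 2** One patient has candidates $A_1,\dots,A_4$, each with probability $1/2$. Another has a single candidate $B$ with probability $1/10$. There are eight images, so the scored range is $1.6\le\mathrm{FPC}\le2.4$. The only $y$-ordering is $(A_1,A_2,A_3,A_4,B)$, with indices $1,\,1/2,\,1/4,\,1/8,\,1/9$.

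Exchange the last two candidates. The endpoint of the curve stays fixed, so any continuation from that point is unaffected. The curve changes only when one of the two detects a new patient and the other is benign.

- $A_4$ detects a new patient and $B$ is benign. Then $A_1,A_2,A_3$ are benign, so the curve changes only over $[3,4]$, outside the scored range.
- $B$ is malignant and $A_4$ is benign. Then the curve rises by 1 over $[m,m+1]$, where $m$ counts the benign candidates among $A_1,A_2,A_3$. For $m=1$ or $2$, this adds $0.4$ to the unnormalized scored area.

The exchange never lowers fFROC, and raises it with positive probability.

### 4.3 The curve of expected counts

A statement about partial areas does hold if expectations are taken before the curve is drawn. Define the *mean curve* of an ordering as the polygonal line through the points $(\mathbb{E}\,\mathrm{FPC}(k),\mathbb{E}\,\mathrm{TPP}(k))$, $0\le k\le N$.

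**Proposition 1** *For independent labels with probabilities less than 1, the mean curve of a $y$-ordering lies on or above that of every ordering. It therefore has the largest area over every range of false alarms.*

## 5 Conclusion

With independent labels and constant normalization, the optimality of the index $y$ follows from sorting within patients and then bounding one pair at a time. The argument relies on the expected area being a sum over pairs with product weights. Restricting the range of false alarms or dividing by a random count changes those weights, and in both cases the best ranking can change too.

## Appendix: proofs of Theorem 1 and Proposition 1

Notation, for an ordering $C_1,\dots,C_N$:

- position $i$ is a *hit* if $C_i$ is malignant and all earlier candidates of the same patient are benign,
- $a_i$ is the probability that position $i$ is a hit,
- $b_i=q(C_i)$.

*Proof (of Theorem 1)* The area $U$ counts the pairs $i<j$ for which $i$ is a hit and $C_j$ is benign. The first event depends only on the labels of $C_1,\dots,C_i$, so it is independent of the second. Hence $\mathbb{E}U=\sum_{i<j}a_ib_j$.

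Let each patient keep her positions in the list, but refill them with her candidates in their numbered order, most probable first. Mark the quantities of this new ordering with primes. By (1), $a'_i=b'_i\,y(C'_i)$.

For every $k$, each patient has as many candidates in the first $k$ positions as before, and they are now those with the smallest $q$. Her contribution to $\sum_{i\le k}a_i$ is the probability that she is detected, namely $1-\prod q(C)$ over her candidates in these positions. Her contribution to $\sum_{j>k}b_j$ is $\sum q(C)$ over her other candidates. Neither has decreased, so

$$\sum_{i\le k}a_i\le\sum_{i\le k}a'_i,\qquad \sum_{j>k}b_j\le\sum_{j>k}b'_j. \tag{3}$$

Apply the first inequality for each fixed $j$, and then the second for each fixed $i$:

$$\mathbb{E}U=\sum_{i<j}a_ib_j\;\le\;\sum_{i<j}a'_ib_j\;\le\;\sum_{i<j}a'_ib'_j\;=\;\sum_{i<j}b'_ib'_j\,y(C'_i)\;\le\;\sum_{\{C,D\}}q(C)q(D)\max\{y(C),y(D)\}.$$

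This is (2).

Along a patient's numbered candidates, (1) decreases strictly until it reaches 0, and it is 0 only at probability 0. The refilling therefore leaves a $y$-ordering unchanged, apart from permuting candidates with $p=y=0$. For a $y$-ordering the first two inequalities are thus equalities. So is the third, since $y(C'_i)\ge y(C'_j)$ whenever $i<j$. □

*Remark (probability 1)* The optimality statement extends to candidates with $p(C)=1$ if they are given $y(C)=+\infty$. Put $w(C)=p_k\prod_{l<k}(1-p_l)$, so that $a'_i=w(C'_i)$, and write the summand of (2) as $\max\{w(C)q(D),w(D)q(C)\}$. The upper bound follows as before. In a $y$-ordering, a patient who has surely malignant candidates starts with one of them, which we may number first. It has hit probability $1=w$, and her other candidates have hit probability $0=w$. So $a_i=w(C_i)$ throughout. Equality follows because $y(C)\ge y(D)$ still implies $w(C)q(D)\ge w(D)q(C)$.

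*Proof (of Proposition 1)* Let $f$ be the function whose graph is the mean curve of a $y$-ordering. For that ordering $a_i=b_i\,y(C_i)$, so each candidate $C$ contributes an interval of length $q(C)$ on which $f$ has slope $y(C)$. The slopes are nonnegative and nonincreasing, so $f$ is nondecreasing and concave.

Let $(x,h)=(\sum_{i\le k}b_i,\sum_{i\le k}a_i)$ be a vertex of the mean curve of any ordering, and let $(x',h')$ be the corresponding vertex after refilling. Since $\sum_i b_i=\sum_i b'_i$, (3) gives $x'\le x$ and $h\le h'$. Now $h'=\sum_{i\le k}q(C'_i)\,y(C'_i)$ is the integral of the slope of $f$ over a set of total length $x'$. As the slope is nonincreasing, this is at most its integral over $[0,x']$. Hence $h\le h'\le f(x')\le f(x)$. Every vertex lies on or below the graph of $f$, and by concavity so does every edge. □

## References

Byrne S (2016) A note on the use of empirical AUC for evaluating probabilistic forecasts. Electron J Stat 10:380–393

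Eastman WL, Even S, Isaacs IM (1964) Bounds for the optimal scheduling of n jobs on m processors. Manag Sci 11(2):268–279

Goemans MX, Williamson DP (2000) Two-dimensional Gantt charts and a scheduling algorithm of Lawler. SIAM J Discrete Math 13(3):281–294

Hanley JA, McNeil BJ (1982) The meaning and use of the area under a receiver operating characteristic (ROC) curve. Radiology 143(1):29–36

Happach F, Hellerstein L, Lidbetter T (2020) A general framework for approximating min sum ordering problems. arXiv:2004.05954

Rosset S, Perlich C, Świrszcz G, Melville P, Liu Y (2009) Medical data mining: insights from winning two competitions. Data Min Knowl Discov. doi:10.1007/s10618-009-0158-x

Smith WE (1956) Various optimizers for single-stage production. Nav Res Logist Q 3:59–66
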